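# Removing Noise from Regularized Approximate Linear Programs Without Smoothness or Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor and Parr showed that local smoothing lets $L_1$-Regularized Approximate Linear Programming (RALP) use one noisy transition per constraint in place of a model. Their convergence theorem requires continuously differentiable rewards, transitions and features, and states drawn uniformly from a compact set. We remove all of these requirements. One explicit smoothing function, with no parameter to tune, converges almost surely for all bounded measurable features and uniformly integrable rewards. It does so under every stationary sampling process and many nonstationary ones, and it attains the minimax rate on Lipschitz problems. We then determine exactly which sampling processes allow noise to be removed. A smoothing function that converges in probability for every MDP exists if and only if each measurable set, once visited, is almost surely visited infinitely often. When this condition fails, no algorithm of any kind succeeds.

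## 1 Introduction

Linear programming approximates the value function of a Markov Decision Process (MDP) by imposing one Bellman inequality for each sampled state and action. Petrik et al. [11] added an $L_1$ constraint, obtaining RALP, which also selects features. If each inequality is built from a single observed transition, the luckiest transitions determine the solution.

Taylor and Parr [16] addressed this by averaging neighboring constraints. Their Theorem 5.1 says that the resulting method, Locally Smoothed RALP (LS-RALP), approaches the solution that exact expectations at the sampled states would give. The argument treats every constraint as a regression estimate. It therefore needs a smooth problem and uniform sampling, and does not cover goal-region rewards or trajectory data, both of which appear in their experiments.

We show that the linear program can converge even when its individual constraints do not. This gives three results.

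1. An explicit smoothing function converges almost surely without smoothness, compactness, independence or mixing assumptions (Theorem 5.2).
2. Recurrence of the sampling process is necessary and sufficient for some smoothing function to converge in probability on every MDP. It is also necessary for any other algorithm (Theorem 5.5).
3. On Lipschitz problems, the explicit smoothing function has a finite-sample bound under arbitrary sampling. Under uniform sampling this gives the optimal rate (Theorem 5.7).

Section 2 fixes notation, and Section 3 reviews LS-RALP and later work. Section 4 defines the smoothing function, and Section 5 proves the theorems. Section 6 gives instances that rule out four natural strengthenings, and Section 7 concludes.

## 2 Framework and Notation

An MDP has a Borel state space $\mathcal S\subseteq\mathbb R^d$, a finite action set $\mathcal A$, and a discount factor $\gamma\in[0,1)$. A kernel gives the joint law of the reward $r$ and next state $s'$ at each $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. We write $R(z)=\mathbb E[r\mid z]$ and $PV(z)=\mathbb E[V(s')\mid z]$. The optimal value function $V^*$ is the bounded fixed point of $\bar TV(s)=\max_a(R+\gamma PV)(s,a)$.

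Except in Subsection 6.3, we assume the following.

**(A1)** Rewards are uniformly integrable: $\beta(L)=\sup_z\mathbb E[\,|r|\mathbf 1\{|r|>L\}\mid z]\to0$ as $L\to\infty$.

**(A2)** The nonconstant features $\phi_j$ are Borel functions bounded by 1. They form a finite set or, more generally, a set that is totally bounded in the supremum norm.

Any uniformly bounded moment of order greater than one implies (A1), and (A1) implies that $R$ is bounded. Assumption (A2) admits Gaussian kernels of a few fixed widths with every center in a compact set, so features may be centered at the samples.

Candidate value functions have the form $c+V$, where $c$ is the unpenalized weight of the constant feature and $V$ belongs to the set of finite sums
$$\mathcal V=\Big\{\sum_jw_j\phi_j:\ \sum_j|w_j|\le\psi\Big\}.$$
By (A2), $\mathcal V$ is totally bounded.

The samples are $\sigma_t=(z_t,r_t,s_t')$, with $z_t=(s_t,a_t)$. Let $\mathcal G_t$ be the $\sigma$-field generated by $\sigma_1,\dots,\sigma_{t-1}$ and $z_t$. We require only that, given $\mathcal G_t$, the pair $(r_t,s_t')$ follows the MDP's law at $z_t$. In particular, trajectories with $s_{t+1}=s'_t$ are allowed.

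The *sampling law* is the law of $(z_t)_{t\ge1}$. It is used as a *design* if the whole sequence $(z_t)$ is drawn first and the outcomes are then drawn conditionally independently. We write $N_n(B)=\#\{t\le n:z_t\in B\}$, and call $B$ *visited* if $N_\infty(B)>0$.

Finally, the sampled and expected Bellman residuals are
$$\Delta_tV=r_t+\gamma V(s_t')-V(s_t),\qquad \bar\Delta V(z)=R(z)+\gamma PV(z)-V(s).$$

## 3 Locally Smoothed $L_1$-Regularized Approximate Linear Programming

Subsection 3.1 states the two programs we compare, and Subsection 3.2 describes the limits of the existing guarantees.

### 3.1 LS-RALP Background

Fix a probability distribution $\rho$ on $\mathcal S$. Both programs minimize $\int(c+V)\,d\rho$ over $c\in\mathbb R$ and $V\in\mathcal V$.

The *Sampled RALP* uses a model to impose $\bar\Delta(c+V)(z_t)\le0$ for every $t\le n$. Equivalently,
$$(1-\gamma)c\ \ge\ H_n(V):=\max_{t\le n}\bar\Delta V(z_t).\tag{1}$$
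Replacing $H_n$ by $H_\infty=\sup_nH_n$ gives the *limit program*.

A *smoothing function* assigns weights $k_n(i,t)\ge0$, computed from the first $n$ samples. They sum to one over $t$ and vanish unless $a_t=a_i$. *LS-RALP* imposes one averaged constraint for each sample:
$$(1-\gamma)c\ \ge\ \hat H_n(V):=\max_{i\le n}\sum_{t\le n}k_n(i,t)\,\Delta_tV.\tag{2}$$

Here the whole residual is averaged. The proof in [16] averages only the backup $r_t+\gamma V(s_t')$ and compares it with $V(s_i)$. We use (2) because it remains a combination of valid constraints when $V$ has jumps. For continuous features on a compact space the two forms are asymptotically equivalent, as we check after Proposition 5.3.

### 3.2 LS-RALP Weaknesses

The argument of [16] needs the $i$th average in (2) to approach $\bar\Delta V(z_i)$ uniformly in $i$. A neighborhood that straddles a jump in the reward already defeats this. Along a trajectory there is a second difficulty: different regions may fill with samples at unrelated and arbitrarily slow rates.

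Later work retains smoothness in some form. Taylor et al. [15] study nonuniform sampling for RALP without noise, and refer to [16] for the noisy case. Pazis and Parr [10] give finite-sample bounds for a nonparametric linear program with noisy transitions, assuming a smooth value function. Outside linear programming, Zhao and Lai [17] obtain minimax rates for nearest-neighbor $Q$-learning with Lipschitz rewards and transitions and an ergodicity condition.

## 4 Tree-Smoothed $L_1$-Regularized Approximate Linear Programming

We take $\mathcal S\subseteq[0,1]^d$, first applying a fixed increasing homeomorphism $\mathbb R\to(0,1)$ to each coordinate if necessary. A *cell of depth $\ell\ge0$* is a set $(Q\cap\mathcal S)\times\{a\}$, where $Q$ belongs to the dyadic partition of $[0,1]^d$ into cubes of side $2^{-\ell}$. Any two cells are nested or disjoint. Finite unions of cells form an algebra that generates the Borel sets of $\mathcal Z$.

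The neighborhood $C_n(i)$ of sample $i$ is the deepest cell $C\ni z_i$ whose depth $\ell$ satisfies
$$N_n(C)\ge\ell\,4^\ell .$$
Let $\ell_n$ be the smallest depth among $C_n(1),\dots,C_n(n)$. Define $u_m(r)=\min\{1,m^{1/4}/|r|\}$, with $u_m(0)=1$. The *tree smoother* is
$$k_n(i,t)\ \propto\ \mathbf 1\{z_t\in C_n(i)\}\,u_m(r_t),\qquad m=N_n(C_n(i)).\tag{3}$$
The factor $u_m$ damps very large rewards, as truncated means do in heavy-tailed estimation [5]. For rewards in $[-1,1]$ it equals one.

The following observation is our basic tool for controlling noise.

**Observation 4.1** *Fix $V\in\mathcal V$ and let $f=\bar\Delta V$. There are numbers $e_m\to0$ such that the following holds for all large $m$. Let $b_t\in[0,1]$ be $\mathcal G_t$-measurable, with finitely many nonzero and $\bar b=\sum_tb_t\le m$. Outside an event of probability at most $4\exp(-m^{1/4}/2)$, if $\bar b\ge m/2$ then*
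$$\left|\frac{\sum_tb_tu_m(r_t)\Delta_tV}{\sum_tb_tu_m(r_t)}-\frac1{\bar b}\sum_tb_tf(z_t)\right|\le e_m .$$

*Proof.* Put $L=m^{1/4}$ and $\kappa=1+2\psi$. The variables $u_m(r_t)\Delta_tV$ and $u_m(r_t)$ are bounded in absolute value by $\kappa L$. Damping occurs only when $|r_t|>L\ge1$, and then $|\Delta_tV|\le\kappa|r_t|$. Hence their conditional means given $\mathcal G_t$ lie within $\kappa\beta(L)$ of $f(z_t)$ and $1$, respectively.

Let $\xi_t$ be either variable minus its conditional mean. Hoeffding's lemma gives
$$\mathbb E[e^{\theta b_t\xi_t}\mid\mathcal G_t]\le e^{\theta^2b_t^2\kappa^2L^2/2}.$$
Since $\sum_t b_t^2\le m$, the associated exponential supermartingale yields
$$\mathbb P\Big(\Big|\sum_tb_t\xi_t\Big|\ge\kappa m^{7/8}\Big)\le2\exp(-m^{1/4}/2).$$

Exclude both events and suppose $\bar b\ge m/2$. Let $\bar f=\bar b^{-1}\sum_tb_tf(z_t)$ and $\delta_m=\kappa(2m^{-1/8}+\beta(L))$. The first ratio in the claim equals $(\bar f+x)/(1+y)$ with $|x|,|y|\le\delta_m$. Once $\delta_m\le1/2$, it is within $e_m=2\delta_m(1+\|f\|_\infty)$ of $\bar f$. ∎

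Several related ideas have appeared before. Lakshminarayanan et al. [8] study nonnegative combinations of exact Bellman constraints. Bellman constraints are also conditional moment inequalities. For i.i.d. data, Andrews and Shi [2] test such inequalities without smoothness by averaging over cubes, and we borrow this device. Armstrong and Chan [3] obtain adaptive rates for such tests, assuming i.i.d. data, exponential moments and a sampling density bounded below. Reeve and Kabán [12] estimate the maximum of a regression function from i.i.d. data under a smoothness condition.

The question of exactly which processes permit learning, and whether one rule serves all of them, is due to Hanneke [7], who studies it for average prediction loss. The quantity in (1) is a maximum, which a single sample can determine, and the answer is different.

## 5 Convergence Proofs

We measure the error from noise by
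$$\epsilon_s(n)=\sup_{V\in\mathcal V}|\hat H_n(V)-H_n(V)|.$$
This is the smallest $\epsilon$ for which the feasible set of (2) lies between those of (1) tightened and relaxed by $\epsilon$. It is therefore the $\epsilon_s$ that enters the RALP error bound [11, Assumption 5 and Theorem 8]. It is no larger than the constraint-by-constraint error considered in [16], and it still controls the solution.

**Lemma 5.1** *The following hold, with convergence understood either almost surely or in probability.*

*(a) If $\hat H_n(V)-H_n(V)\to0$ for each $V\in\mathcal V$, then $\epsilon_s(n)\to0$.*

*(b) The optimal values of the two programs differ by at most $\epsilon_s(n)/(1-\gamma)$.*

*(c) Suppose there are finitely many features and $\epsilon_s(n)\to0$. Then all solutions $\hat V_n$ of LS-RALP and $\bar V_n$ of the Sampled RALP approach the solution set of the limit program in the supremum norm. If that set is a single function, then $\|\hat V_n-\bar V_n\|_\infty\to0$.*

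*Proof.* The functions $\hat H_n$, $H_n$ and $H_\infty$ are 2-Lipschitz in the supremum norm. Finite nets of $\mathcal V$ then give (a), and also show that $H_n\to H_\infty$ uniformly.

Eliminating $c$, each program minimizes $\int V\,d\rho+H(V)/(1-\gamma)$ for its own function $H$, and returns $V+H(V)/(1-\gamma)$. This gives (b). In (c), $\mathcal V$ is compact and both objectives converge uniformly to the limit objective, so cluster points of minimizers are minimizers. For convergence in probability, argue along almost surely convergent subsequences. ∎

We use two conditions on the sampling law.

- It is **recurrent** if, for every Borel $B\subseteq\mathcal Z$, almost surely $N_\infty(B)\in\{0,\infty\}$.
- It is **densely recurrent** if, for every Borel $B$, the following holds almost surely on the event that $B$ is visited. For each $\eta>0$ there is a finite union of cells $U$, possibly depending on the outcome, with
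$$N_n(U)\to\infty\qquad\text{and}\qquad\limsup_n\frac{N_n(U\setminus B)}{N_n(U)}\le\eta .$$

Taking $\eta=1/2$ shows that dense recurrence implies recurrence.

### 5.1 Almost Sure Convergence

**Theorem 5.2** *If the sampling law is densely recurrent, then the tree smoother gives $\epsilon_s(n)\to0$ almost surely, for every MDP and feature set satisfying (A1) and (A2).*

*Proof.* Fix $V\in\mathcal V$ and let $f=\bar\Delta V$. Let $M_n$ be the largest, over $i\le n$, of the unweighted averages of $f(z_t)$ over the samples in $C_n(i)$.

We first show that the neighborhoods fill up. By recurrence, almost surely every visited cell is visited infinitely often. There are finitely many cells of any depth $\ell$, so eventually all the visited ones hold at least $\ell4^\ell$ samples. Hence $\ell_n\to\infty$, and $\min_iN_n(C_n(i))\ge\ell_n4^{\ell_n}\to\infty$.

Next we remove the noise. For an integer $m$ and a cell $C$ whose depth satisfies $\ell4^\ell\le m$, apply Observation 4.1 with
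$$b_t=\mathbf 1\{z_t\in C,\ N_t(C)\le m\}.$$
These weights are $\mathcal G_t$-measurable and select the first $m$ visits to $C$. For each $m$ there are at most $2|\mathcal A|m^{d/2}$ such cells, and $\sum_mm^{d/2}\exp(-m^{1/4}/2)<\infty$. By the Borel–Cantelli lemma, almost surely the conclusion of the observation holds for all large $m$ and all of these cells. Taking $C=C_n(i)$ and $m=N_n(C)$ gives exactly the weights (3). Therefore
$$\hat H_n(V)-M_n\to0\quad\text{almost surely.}\tag{4}$$

Finally we identify the limit of $M_n$. An average does not exceed a maximum, so $M_n\le H_n(V)\le H_\infty(V)$.

For the other direction, apply dense recurrence simultaneously to the sets $B_q=\{f>q\}$ with $q$ rational. If $q<H_\infty(V)$, then $B_q$ is visited. Given $\eta>0$, take the corresponding $U$ and write it as a union of cells of one depth $\ell$. Once $\ell_n\ge\ell$, every $C_n(i)$ with $z_i\in U$ lies inside $U$. These cells are nested or disjoint, so the maximal ones partition the samples in $U$. Thus
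$$M_n\ \ge\ \frac1{N_n(U)}\sum_{t\le n:\,z_t\in U}f(z_t)\ \ge\ q-(|q|+\|f\|_\infty)\frac{N_n(U\setminus B_q)}{N_n(U)} .$$
Let $n\to\infty$, then $\eta\downarrow0$, then $q\uparrow H_\infty(V)$. We obtain $M_n\to H_\infty(V)$. Since also $H_n(V)\to H_\infty(V)$, equation (4) and Lemma 5.1(a) complete the proof. ∎

Dense recurrence covers the usual ways of collecting data.

**Proposition 5.3** *The sampling law is densely recurrent in each of these cases.*

*(a) $(z_t)$ is stationary, whether or not it is ergodic.*

*(b) $(z_t)$ is a concatenation of nonempty i.i.d. episodes of finite mean length.*

*(c) $(z_t)$ is a Harris recurrent Markov chain, positive or null, with a locally finite invariant measure $\mu$, and the law of $z_1$ is absolutely continuous with respect to $\mu$.*

*(d) For some probability measure $\mu$ and constant $K$, almost surely $K^{-1}\mu\le\mathbb P(z_t\in\cdot\mid z_1,\dots,z_{t-1})\le K\mu$ for all $t$.*

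*Proof.* In each case we find a locally finite measure $\mu$, possibly random, and a constant $K'$ such that, for each fixed $B$, almost surely:

1. if $B$ is visited, then $\mu(B)>0$;
2. for every finite union of cells $U$ with $0<\mu(U)<\infty$, we have $N_n(U)\to\infty$ and $\limsup_n N_n(U\setminus B)/N_n(U)\le K'\mu(U\setminus B)/\mu(U)$.

This suffices. If $\mu(B)>0$, some cell $C$ has $\mu(C)<\infty$ and $\mu(B\cap C)>0$. Approximating $B\cap C$ in measure by finite unions of cells $U\subseteq C$ makes $\mu(U\setminus B)/\mu(U)$ arbitrarily small. Note also that only countably many sets $U$ are involved.

For (a), let $\mu$ be the conditional law of $z_1$ given the shift-invariant $\sigma$-field. Then $\mathbb P(z_t\in B,\ \mu(B)=0)=\mathbb E[\mu(B)\mathbf 1\{\mu(B)=0\}]=0$, which gives the first property. Birkhoff's theorem gives the second.

For (b), let $\mu(B)$ be the expected number of visits to $B$ in one episode. Null sets are almost surely never visited, and the strong law over episodes gives the second property.

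For (c), invariance makes the law of every $z_t$ absolutely continuous with respect to $\mu$. A Harris chain visits each set of positive invariant measure infinitely often. It also satisfies $N_n(D)/N_n(U)\to\mu(D)/\mu(U)$ almost surely whenever $\mu(D)<\infty$ and $0<\mu(U)<\infty$ [9, Theorem 17.3.2].

For (d), null sets are again never visited. The strong law for bounded martingale differences places every limit point of $N_n(D)/n$ in $[\mu(D)/K,K\mu(D)]$, so we may take $K'=K^2$. ∎

Case (b) describes the sampling in the experiments of [16]. Case (d) covers an agent on $[0,1]^d$ that changes its policy arbitrarily as it learns. It is enough that each action keeps a fixed positive probability, and that the initial and transition densities are bounded above and away from zero.

Uniform sampling is a special case of (a). Moreover, if $\mathcal S$ is compact and the features are continuous, then $\mathcal V$ is uniformly equicontinuous. Since $\ell_n\to\infty$, replacing $\sum_tk_n(i,t)V(s_t)$ by $V(s_i)$ changes $\hat H_n$ by $o(1)$ uniformly. We thus recover the conclusion of [16, Theorem 5.1] for its own form of the constraints, with no continuity of rewards or transitions.

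The usual guarantee against $V^*$ also survives without smoothness.

**Corollary 5.4** *In the setting of Theorem 5.2, let the feature set be finite. Suppose $\mu$ is a measure on $\mathcal S$ such that $B\times\{a\}$ is almost surely visited whenever $\mu(B)>0$ and $a\in\mathcal A$. Suppose also that $\rho$ and all next-state laws are absolutely continuous with respect to $\mu$. Then almost surely*
$$\limsup_n\|\hat V_n-V^*\|_{1,\rho}\le\frac2{1-\gamma}\inf_{c\in\mathbb R,\,V\in\mathcal V}\|c+V-V^*\|_\infty .$$

*Proof.* Take $V$ in a countable dense subset of $\mathcal V$, a rational $q$, and an action $a$. The set $\{s:\bar\Delta V(s,a)>q\}$ is either $\mu$-null or almost surely visited with action $a$. So, almost surely, $\bar\Delta V(\cdot,a)\le H_\infty(V)$ holds $\mu$-a.e. for these $V$, and by continuity for all $V\in\mathcal V$.

Every solution $W$ of the limit program therefore satisfies $W\ge\bar TW$ $\mu$-a.e. Absolute continuity lets us iterate this inequality, so $W\ge V^*$ $\mu$-a.e. and $\|W-V^*\|_{1,\rho}=\int(W-V^*)\,d\rho$.

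We finish as de Farias and Van Roy do [6]. A candidate within $e$ of $V^*$ becomes feasible after adding $(1+\gamma)e/(1-\gamma)$, and then exceeds $V^*$ by at most $2e/(1-\gamma)$. Optimality of $W$ and Lemma 5.1(c) give the claim. ∎

### 5.2 Recurrence Is Necessary and Sufficient

For negative results we use *bandit instances*, in which next states are drawn independently from one fixed distribution. Such an instance is *binary* if its rewards lie in $\{0,1\}$. An *estimator* $T_n$ is any function, possibly randomized, of the first $n$ samples. It is *consistent* if $T_n-H_n(0)\to0$. Since $H_n(0)/(1-\gamma)$ is the Sampled RALP solution with only the constant feature, this is the simplest version of our problem.

**Theorem 5.5** *For any sampling law, the following are equivalent.*

*(a) The law is recurrent.*

*(b) There is a smoothing function, depending only on this law, such that $\epsilon_s(n)\to0$ in probability whenever $(z_t)$ has this law and (A1) and (A2) hold.*

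*(c) With this law as the design, some estimator is consistent in probability for every binary bandit instance.*

Recurrence gives no control of frequencies. Visits to the set that determines $H_\infty(V)$ may be a vanishing fraction of the visits to every cell, so the previous proof does not apply. Instead we select later samples that imitate a given sample in both position and distribution.

Let $\mu_i$ be the law of $z_i$. Given $T\ge i$ and $\ell$, a *selection* is a finite family of Borel functions $\alpha_t(z_1,\dots,z_t)\ge0$, indexed by $T<t\le T'$, such that $\sum_t\alpha_t\le1$ and $\alpha_t=0$ unless $z_t$ and $z_i$ share a cell of depth $\ell$. It defines the measure
$$\nu_\alpha(B)=\mathbb E\sum_t\alpha_t\mathbf 1\{z_t\in B\}.$$
The next lemma is in the spirit of Rost's description of the stopping distributions of a Markov process [13], but needs no Markov property.

**Lemma 5.6** *If the sampling law is recurrent, then for all $i$, $T\ge i$, $\ell$ and $\eta>0$ there is a selection with $\|\nu_\alpha-\mu_i\|_1\le\eta$, where $\|\cdot\|_1$ is the total variation norm.*

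*Proof.* All the measures involved have densities with respect to $\lambda=\sum_t2^{-t}\mu_t$, and the densities of the $\nu_\alpha$ form a convex subset of $L^1(\lambda)$. Suppose the density of $\mu_i$ is not in its closure. The Hahn–Banach theorem then gives a bounded Borel function $h$ and a number $\xi>0$ with
$$\int h\,d\nu_\alpha\le\int h\,d\mu_i-2\xi\quad\text{for every selection }\alpha .$$

Partition $\mathcal Z$ into finitely many Borel pieces, each inside a cell of depth $\ell$, on which $h$ varies by at most $\xi$. Let $\tau$ be the first time after $T$ at which the process is in the piece containing $z_i$. Recurrence, applied to each piece, makes $\tau$ finite almost surely. The functions $\alpha_t=\mathbf 1\{\tau=t\}$, for $T<t\le T'$, form a selection. As $T'\to\infty$,
$$\int h\,d\nu_\alpha\to\mathbb E\,h(z_\tau)\ge\int h\,d\mu_i-\xi,$$
a contradiction. ∎

*Proof of Theorem 5.5.* **(a) implies (b).** We construct the smoothing function in stages $j=1,2,\dots$. Choose $m=m_j\ge j$ so large that, with probability at least $1-1/j$, every cell of depth $j$ that is ever visited has been visited by time $m$.

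For each $i\le m$, apply Lemma 5.6 successively $m$ times, with $\ell=j$ and $\eta=m^{-2}$. Start at $T=m$, and start each later selection where the previous one ends. Let $b^i_t$ be the sum of these $m$ selections. Their time windows are disjoint, so $b^i_t\in[0,1]$, and $\bar b^i=\sum_tb^i_t\le m$. Choose a deterministic $n_j>n_{j-1}$ beyond the end of all these windows.

For $n_j\le n<n_{j+1}$ and $i\le m$, set
$$k_n(i,t)\propto b^i_t\,u_m(r_t).$$
A sample $i>m$ copies the weights of the first sample in its cell of depth $j$, provided that sample has index at most $m$. Whenever these rules do not define weights, set $k_n(i,i)=1$.

Now fix $V\in\mathcal V$ and let $f=\bar\Delta V$. Each selection has expected total weight at least $1-m^{-2}$. Markov's inequality, applied to $m-\bar b^i$, gives $\mathbb P(\bar b^i<m/2)\le2m^{-2}$. By Observation 4.1, for large $j$ there is thus an event of probability at least
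$$1-1/j-2/m-4m\exp(-m^{1/4}/2),$$
which tends to one, on which every $\bar b^i$ is at least $m/2$, every constraint is a copy of one of the first $m$, and
$$\Big|\hat H_n(V)-\max_{i\le m}F_{ij}\Big|\le e_m,\qquad\text{where } F_{ij}=\frac1{\bar b^i}\sum_tb^i_tf(z_t)\le H_n(V).\tag{5}$$

It remains to show that $F_{ij}\to f(z_i)$ in probability for each fixed $i$. Let $f_j$ be the conditional expectation of $f$ under $\mu_i$ given the cells of depth $j$, set to zero on null cells. Wherever a selection of stage $j$ has $\alpha_t>0$, we have $f_j(z_t)=f_j(z_i)$. Therefore
$$
\begin{aligned}
\mathbb E\sum_t\alpha_t|f(z_t)-f(z_i)|
&\le\int|f-f_j|\,d\nu_\alpha+\int|f-f_j|\,d\mu_i\\
&\le2\int|f-f_j|\,d\mu_i+2\|f\|_\infty m^{-2}.
\end{aligned}
$$
The right side tends to zero by martingale convergence. Averaging over the $m$ selections and using $\bar b^i\ge m/2$ proves the claim.

Consequently, for every fixed $I$, equation (5) gives
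$$H_I(V)-o_{\mathbb P}(1)\le\hat H_n(V)\le H_n(V)+o_{\mathbb P}(1).$$
Since $H_n(V)\le H_\infty(V)$ and $H_I(V)\uparrow H_\infty(V)$, we get $\hat H_n(V)-H_n(V)\to0$ in probability. Lemma 5.1(a) gives (b).

**(b) implies (c).** Take $T_n=\hat H_n(0)$.

**(c) implies (a).** Let $\mathbb P_B$ denote the binary instance with $R=(1+\mathbf 1_B)/2$. Given the design, the likelihood ratio of the first $n$ rewards under $\mathbb P_B$ against $\mathbb P_\emptyset$ is at most $2^{N_n(B)}$. Hence, for every $K$,
$$\mathbb P_B\big(T_n>3/4,\ N_n(B)\le K\big)\le2^K\,\mathbb P_\emptyset(T_n>3/4).\tag{6}$$
If recurrence fails, then for some $B$ and $K$ the event $E=\{1\le N_\infty(B)\le K\}$ has positive probability. Consistency under $\mathbb P_\emptyset$, where $H_n(0)=1/2$, makes the right side of (6) tend to zero. So $\mathbb P_B(E,\ T_n>3/4)\to0$. But under $\mathbb P_B$, eventually $H_n(0)=1$ on $E$. This contradicts consistency. ∎

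### 5.3 Rate of Convergence

Although the tree smoother does not need smoothness, it benefits from it.

**Theorem 5.7** *Let $\mathcal S=[0,1]^d$ and $|r|\le1$, and let there be $p$ features. Suppose $R$, each $\phi_j$ and each $P\phi_j$ are $\Lambda$-Lipschitz in $s$ for the maximum norm. Put $G=\log(8(p+1)|\mathcal A|/\delta)$. Under any sampling law, with probability at least $1-\delta$, the tree smoother satisfies*
$$\epsilon_s(n)\le(1+2\psi)\,2^{-\ell_n}\Big(\Lambda+\sqrt{2d+8+2G/\ell_n}\Big)$$
*simultaneously for all $n$ with $\ell_n\ge1$. Under uniform i.i.d. sampling, $\epsilon_s(n)=O((\log n/n)^{1/(d+2)})$ almost surely.*

*Proof.* No damping occurs. Consider the $p+1$ martingale difference sequences $r_t-R(z_t)$ and $\phi_j(s'_t)-P\phi_j(z_t)$. By the Azuma–Hoeffding inequality, the sum of any one of them over the first $m$ visits to a cell exceeds $mx_m$ in absolute value with probability at most $2\exp(-mx_m^2/2)$. Take
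$$x_m^2=\frac{(d+4)\log m+2G}{m}.$$
A union bound over the sequences, over $m$, and over the at most $2|\mathcal A|m^{d/2}$ cells with $\ell4^\ell\le m$ gives total probability at most $\sum_m\delta/(2m^2)\le\delta$.

Outside this event, the noise in a constraint that averages $m$ samples is at most $(1+2\psi)x_m$ for all $V\in\mathcal V$. Every neighborhood has $m\ge\ell_n4^{\ell_n}\ge4$. Since $x_m$ decreases for $m\ge4$ and $\log(\ell4^\ell)\le2\ell$, we have $x_m\le2^{-\ell_n}\sqrt{2d+8+2G/\ell_n}$. Also, $\bar\Delta V$ varies by at most $(1+2\psi)\Lambda2^{-\ell_n}$ on each neighborhood. Adding the two errors proves the bound.

For uniform sampling, let $\ell$ be the largest integer with $2\ell4^\ell\le n2^{-d\ell}/|\mathcal A|$. Then $2^{-\ell}$ has order $(\log n/n)^{1/(d+2)}$. By a Chernoff bound, some cell of depth $\ell$ holds fewer than $\ell4^\ell$ samples with probability at most $n\exp(-\ell4^\ell/4)$. This is summable in $n$, so almost surely $\ell_n\ge\ell$ eventually. As $\delta$ is arbitrary, the rate follows. ∎

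## 6 Hard Instances

Each instance in this section is a bandit instance with one action, and each result applies to all estimators. The first three have $\mathcal S=[0,1]$.

### 6.1 A Hidden Cantor Set

The smoothing function in Theorem 5.5 depends on the sampling law. This cannot be avoided.

**Proposition 6.1** *No estimator is consistent in probability for all binary instances under all recurrent designs, even among designs with independent samples.*

*Proof.* Write states by their binary digits $x_1x_2\cdots$. Let $\theta$ map finite binary strings to $\{0,1\}$, and let $K_\theta$ be the Lebesgue-null set on which $x_{2k}=\theta(x_1\cdots x_{2k-1})$ for all $k$. Let $\mu_\theta$ be the law on $K_\theta$ with independent fair odd digits.

Divide time into consecutive blocks of lengths $L_j\ge2$, and mark one time in each block. Draw states independently, from $\mu_\theta$ at marked times and uniformly at the others. Both laws are used infinitely often, so this design is recurrent. Under $\mathbb P_{K_\theta}$ we have $H_n(0)=1$ for $n\ge L_1$.

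Now choose the values of $\theta$ and the marked times independently and uniformly. Let $Q$ be the resulting law of the state–reward pairs, and let $\pi$ be the uniform law on $[0,1]\times\{0,1\}$. The unmarked pairs are i.i.d. with law $\pi$, and are independent of the marked pairs $y_1,y_2,\dots$.

The law of $(y_1,\dots,y_j)$ is absolutely continuous with respect to $\pi^{\otimes j}$. Indeed, the $j$ states almost surely have distinct prefixes of some length $2k$. Given such prefixes, all later even digits evaluate $\theta$ at distinct new strings, so all later digits are independent and fair. Hence $y_j$ has a conditional density $q_j(\cdot\mid y_{<j})$ with respect to $\pi$, and this density does not depend on the block lengths.

Given $y_{<j}$ and the earlier blocks, block $j$ has density
$$(v_1,\dots,v_{L_j})\mapsto\frac1{L_j}\sum_tq_j(v_t\mid y_{<j})$$
with respect to $\pi^{\otimes L_j}$. By the $L^1$ law of large numbers and dominated convergence, we can choose $L_j$ so that the expected total variation distance of this law from $\pi^{\otimes L_j}$ is at most $2^{-j-1}$. Summing over blocks, $Q$ and $\pi^{\otimes\mathbb N}$ differ by at most $1/2$ on any event involving finitely many samples.

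The law $\pi^{\otimes\mathbb N}$ is that of the uniform design with $R=1/2$. A consistent estimator would have $\mathbb P(T_n>3/4)\to0$ under this law. By dominated convergence over the random choices, it would also have $Q(T_n>3/4)\to1$, a contradiction. ∎

### 6.2 Translations of the Circle

Convergence in probability in Theorem 5.5 cannot be improved to almost sure convergence. The proof uses the Kronecker construction for strong sweeping out from ergodic theory [1].

**Proposition 6.2** *There is a recurrent design under which no estimator is almost surely consistent for all binary instances.*

*Proof.* Let $z_t=X+\theta_t\bmod1$, where $X$ is uniform, $(\theta_t)$ is dense in $[0,1]$, and $1,\theta_1,\theta_2,\dots$ are linearly independent over $\mathbb Q$. For any $i$, take $t_k\to\infty$ with $\theta_{t_k}\to\theta_i$. Continuity of translation in $L^1$ gives $\mathbf 1_B(z_{t_k})\to\mathbf 1_B(z_i)$ almost surely along a subsequence, for each Borel $B$. So the design is recurrent.

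Suppose $T_n$ is almost surely consistent. Choose $0=n_0<n_1<\cdots$ with $\mathbb P_\emptyset(T_{n_{k+1}}>3/4)\le2^{-k-n_k}$, and call $(n_k,n_{k+1}]$ the $k$th window. If this window misses $B$, then $N_{n_{k+1}}(B)\le n_k$. By (6) and the Borel–Cantelli lemma, $\mathbb P_B$-almost surely $T_{n_{k+1}}\le3/4$ for all but finitely many windows that miss $B$.

We construct a set $B$ that infinitely many windows miss. Write $\|x\|$ for the distance from $x$ to the integers. For each $j\ge1$, take $K=2^{j+2}$ windows not used before, and label them $1,\dots,K$. Kronecker's theorem gives an integer $q\ge1$ such that $\|q\theta_t-i/K\|\le1/(2K)$ for every label $i$ and every $t$ in the window with that label. Whatever $X$ is, some $i$ has $\|qX+i/K\|\le1/(2K)$. All the states in that window then lie in $E_j=\{x:\|qx\|\le1/K\}$, a set of measure $2^{-j-1}$.

Let $B$ be the complement of $\bigcup_jE_j$. Infinitely many windows miss $B$, so $\liminf_n T_n\le3/4$ almost surely under $\mathbb P_B$. Yet with probability at least $1/2$ we have $z_1\in B$, and then $H_n(0)=1$ for all $n$. ∎

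### 6.3 Rare Large Penalties

Assumption (A1) cannot be weakened to a bounded first moment. The argument follows Bahadur and Savage [4].

**Proposition 6.3** *Under uniform i.i.d. sampling, no estimator is consistent in probability for all bandit instances with $\sup_z\mathbb E[\,|r|\mid z]\le2$.*

*Proof.* On $(2^{-k},2^{-k+1}]$, let the reward be $1$ with probability $1-\eta_k$, and $-(1-\eta_k)/\eta_k$ otherwise. Its mean is $0$ if $\eta_k>0$ and $1$ if $\eta_k=0$, and its absolute mean is at most $2$.

Suppose $T_n$ is consistent. Having chosen positive $\eta_1,\dots,\eta_{k-1}$, let $\mathbb P_k$ be the instance with all later $\eta_j$ equal to zero. There $H_n(0)\to1$, so some $n_k>n_{k-1}$ has $\mathbb P_k(T_{n_k}>1/2)\ge3/4$. Set $\eta_k=1/(4n_k)$ and continue.

In the final instance, $H_n(0)=0$. Its first $n_k$ samples can be coupled with those of $\mathbb P_k$ so that they agree with probability at least $3/4$. Hence $T_{n_k}>1/2$ with probability at least $1/2$ for every $k$, a contradiction. ∎

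### 6.4 A Narrow Peak

The rate in Theorem 5.7 is optimal, even for infinitely differentiable rewards. The construction is the classical one for uniform estimation in regression [14].

**Proposition 6.4** *There is a constant $c_d>0$ such that, under uniform i.i.d. sampling on $[0,1]^d$ and for all large $n$, every estimator has*
$$|T_n-H_n(0)|\ge c_d(\log n/n)^{1/(d+2)}$$
*with probability at least $1/3$ on some binary instance with smooth, 1-Lipschitz $R$.*

*Proof.* Let $1/h=\lceil(n/\log n)^{1/(d+2)}\rceil$, and divide the state space into $h^{-d}$ cubes with lower corners $x_j$. Fix a smooth $g$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Compare $R_0=1/2$ with the alternatives
$$R_j(s)=1/2+c\,h\,g((s-x_j)/h),$$
where $c\le1/4$ is small enough to make each $R_j$ 1-Lipschitz.

The perturbations have disjoint supports. The $\chi^2$ divergence of the uniform mixture of alternatives from the null is therefore at most
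$$h^d(1+4c^2h^{d+2})^n\le h^dn^{1/4}\to0 .$$
Under the null, $H_n(0)=1/2$. Under each alternative, $H_n(0)=1/2+ch$ with probability tending to one, because $nh^d\to\infty$. The two error probabilities of the test $T_n>1/2+ch/2$ sum to at least $1-o(1)$. So on one of these instances the estimator errs by at least $ch/2$ with probability at least $1/2-o(1)$. ∎

## 7 Conclusion

Local smoothing removes the effect of noise from RALP without any smoothness of rewards, transitions or features. One explicit smoothing function does so almost surely under stationary, episodic and other densely recurrent sampling, and has the optimal rate on Lipschitz problems. For a given sampling law, recurrence is exactly the condition for convergence in probability. In that sense, a suitably smoothed linear program succeeds on all MDPs whenever any algorithm does.

There are some limitations. We give no rate for merely measurable problems, and we report no experiments. The smoothing function of Theorem 5.5 comes from a separation argument and is not offered as a practical method. Finally, we have not characterized the sampling laws that allow almost sure convergence. Dense recurrence is sufficient and, by Proposition 6.2, recurrence is not. The exact condition remains open.
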